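# Optimal Entropy Estimation under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ users holds one sample from an unknown distribution over $k$ symbols, and an analyst wants to estimate its entropy to within $\alpha$ under $\varepsilon$-local differential privacy. For interactive protocols, known bounds place the number of users between roughly $k$ and $k^2$. We show that for $\varepsilon\le1$ the answer is $\Theta(k^2/(\alpha^2\varepsilon^2\ln^3k))$, unless $\alpha$ is exponentially small in a power of $k$. The lower bound holds for fully interactive protocols, and a one-round protocol attains it. We obtain tight rates for every $\varepsilon\le\ln k$, and also for power sums of order below one, the distance to uniformity, and the support size at constant accuracy. The same method shows that fully interactive protocols cannot count distinct elements with error $o(n)$, a case left open by Chen, Ghazi, Kumar and Manurangsi. Our main tool bounds the likelihood of a transcript when one symbol's probability is perturbed by a complex number.

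## 1 Introduction

Entropy is the smallest log loss that a predictor can achieve, and estimating it underlies feature selection, structure learning and the evaluation of language models. Without privacy the problem is well understood. On $k$ symbols, $\Theta(k/\ln k)$ samples are necessary and sufficient for constant accuracy, which is fewer than learning the distribution requires [VV11, JVHW15, WY16].

Often the samples belong to users who do not trust the analyst. Local differential privacy [KLNRS11, DJW13] requires that everything the analyst sees is already private. We use its most permissive version.

**Definition 1 (Local differential privacy, LDP).** A *fully interactive protocol* runs for an arbitrary bounded number of rounds. In each round, the public history $h$ determines a user $t$, who posts a message drawn from a distribution $Q(\cdot\mid h,x_t)$, where $x_t$ is that user's input. The protocol is $(\varepsilon,\delta)$-LDP if the law $P_x$ of its transcript satisfies $P_x(E)\le e^\varepsilon P_{x'}(E)+\delta$ for all events $E$ and all inputs $x,x'$ that differ in one user. We write $\varepsilon$-LDP when $\delta=0$.

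This covers shared randomness, as a message that ignores $x_t$. It also covers private memory, by conditioning on the user's earlier messages. A protocol is *sequential* if each user speaks once, and *non-interactive* if all users speak once, simultaneously.

**Problem Setting.** The inputs are i.i.d. from an unknown distribution $p$ on $[k]$. We estimate

$$H(p)=-\sum_ip_i\ln p_i,\qquad F_\gamma(p)=\sum_ip_i^\gamma\quad(0<\gamma<1),\qquad \mathrm{Dist}(p)=1-\sum_i\min\{p_i,1/k\}.$$

The last is the total variation distance from the uniform distribution. For a functional $F$, let $\mathrm{err}(F)$ be the infimum of $\alpha$ such that some fully interactive $\varepsilon$-LDP protocol estimates $F(p)$ to within $\alpha$, with probability at least $2/3$, for every $p$. Constants are absolute, except that they may depend on $\gamma$.

**Known Results (and Their Limitations).** Let $\varepsilon\le1$. To our knowledge, the following are the closest results.

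- *Learning and testing.* Learning $p$ [DJW13] and plugging it in estimates entropy from $\tilde O(k^2/(\alpha^2\varepsilon^2))$ users. The hard instances for uniformity testing give a lower bound of $\Omega(k/(\alpha\varepsilon^2))$ for sequential protocols [AJM20, BB20]. They give $\Omega(k^{3/2}/(\alpha\varepsilon^2))$ for non-interactive protocols without shared randomness [ACFST21]. These testing bounds are tight, so this route cannot give more.
- *Power sums.* Butucea and Issartel [BI21] estimate $F_\gamma$ with squared error about $k^2/(n\varepsilon^2)^\gamma$. Their lower bound is smaller by a power of $k$.
- *Distinct elements.* Chen, Ghazi, Kumar and Manurangsi [CGKM21] brought moment matching to the local model. They show that non-interactive protocols for counting distinct inputs have error $\Omega(n)$ for constant $\varepsilon$, and $n/\operatorname{polylog}n$ for $\varepsilon$ up to $\ln n-O(\ln\ln n)$. Their proof uses the independence of the messages, and they leave interactive protocols open.

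Interaction could plausibly matter here. Shared randomness alone lowers the cost of uniformity testing from $k^{3/2}$ to $k$, and full interaction saves exponential factors for some tasks [JMR20].

**Our Main Contributions.**

- We determine the minimax error for $H$, $F_\gamma$ and $\mathrm{Dist}$ up to constants (Theorem 2). Neither interaction nor shared randomness helps. For $\varepsilon\le1$, estimating entropy is cheaper than learning by a factor of order $\ln^3k$.
- Our lower bounds extend to $(\varepsilon,\delta)$-LDP with polynomially small $\delta$ (Lemma 4).
- We find the sample complexity of support size estimation at constant accuracy (Corollary 5). We also prove that counting distinct elements has error $\Omega(n)$ under full interaction, for all $\varepsilon\le\ln n-3\ln\ln n-O(1)$ (Corollary 6).

### 1.1 Technical Contributions

**Moment Matching under Full Interaction.** Move mass $z$ from one symbol to another. The density of the transcript is a polynomial in $z$. We show that for every *complex* $z$, its $L_1$ norm is at most $\exp(n\rho|z|^2)$, where $\rho=(e^\varepsilon-1)^2/e^\varepsilon$. The proof bounds each user's factor by that user's likelihood under a fictitious signed input distribution, so it never examines the order of the messages. Cauchy's estimate then shows that two priors on $z$ with $O(\ln k)$ matching moments give transcripts within distance $k^{-2}$. This is small enough to change the prior one symbol at a time, as [CGKM21] do without interaction.

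**A Matching One-Round Estimator.** We combine unary encoding [WBLJ17] with polynomial approximation on windows chosen by sample splitting. The bits in a user's message are dependent. We show that this dependence at most doubles the variance of any additive statistic.

### 1.2 Other Related Works

The pairing of moment-matching lower bounds with polynomial estimators is due to [LNS99, CL11]. It was developed for discrete distributions in [VV11, JVHW15, WY16, JHW18], and local windows appear in [JHW18, HJW18]. We use the change of measure of [WY16] to control the means of our priors.

The product form of transcript likelihoods is standard in communication complexity [BJKS04], and underlies the fully interactive LDP bounds of [JMNR19, DR19]. The reduction from approximate to pure LDP for non-interactive protocols is due to [BNS18].

With a trusted curator, entropy and support size can be estimated from $o(k)$ samples [AKSZ18]. The same holds in the shuffle and pan-private models [GKKM22]. Local protocols for collision entropy, and for the Shannon entropy of tree-structured distributions, appear in [BBGMS22].

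## 2 Optimal Rates under Local Privacy

Throughout, we write

$$L=\ln k,\qquad \rho=\frac{(e^\varepsilon-1)^2}{e^\varepsilon},\qquad w=\sqrt{\frac{L}{n\rho}}+\frac Ln .$$

Thus $\rho=\Theta(\varepsilon^2)$ for $\varepsilon\le1$, and $\rho=\Theta(e^\varepsilon)$ otherwise. The quantity $w$ is the width of a confidence interval for a small probability $p_i$, at failure level $1/\operatorname{poly}(k)$.

**Theorem 2.** Let $k$ be sufficiently large, $0<\varepsilon\le\ln k$, and $kw\le L^2$. Then

$$\mathrm{err}(H)=\Theta\Big(\frac{kw}{L^2}\Big),\qquad \mathrm{err}(F_\gamma)=\Theta\Big(k\Big(\frac w{L^2}\Big)^\gamma\Big),\qquad \mathrm{err}(\mathrm{Dist})=\Theta\Big(\frac{\min\{kw,\sqrt{kw}\}}{L}\Big),$$

where the first statement also assumes $\ln(1/w)\le k^{1/3}$. The upper bounds hold in root mean squared error, for a non-interactive protocol without shared randomness.

At $kw=L^2$ the three rates are $1$, $k^{1-\gamma}$ and $1$. The condition on $kw$ therefore excludes only sample sizes at which accurate estimation is impossible.

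**Corollary 3.** There is a constant $\alpha_0>0$ such that for large $k$, $\varepsilon\le\ln k$ and $\exp(-k^{1/4})\le\alpha\le\alpha_0$, the number of users needed to estimate entropy to within $\alpha$ is

$$\Theta\Big(\frac{k^2}{\alpha^2\rho\ln^3k}+\frac{k}{\alpha\ln k}\Big).$$

To interpret these rates, note that within a window of width about $w$, a transcript reveals only about $L$ moments of the values $p_i$. Polynomials of degree $L$ resolve distances $w/L$ in the middle of a window and $w/L^2$ at its ends. Entropy is singular at the endpoint zero, so each symbol contributes error $w/L^2$. The lower bounds are proved in Appendix C.

### 2.1 A One-Round Estimator

Algorithm 1 estimates $\sum_if(p_i)$ for a function $f$ on $[0,2]$. It uses a *modulus* of $f$, meaning a concave nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $|f(x)-f(y)|\le\omega(|x-y|)$. Concavity gives $\omega(\lambda x)\le\lambda\omega(x)$ for $\lambda\ge1$.

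> **Algorithm 1.**
>
> **Parameters:** $\pi_0=1/(e^\varepsilon+1)$, $s=1/2-\pi_0$, $m=\lfloor n/2\rfloor$, $K=\lfloor L/20\rfloor$, and $r(x)=\sqrt{Lx/n}+w$.
>
> **Randomize:** User $t$ sends independent bits $Z_{ti}\sim\mathrm{Bernoulli}(\pi_0+s\mathbf 1\{x_t=i\})$ for $i\in[k]$. The analyst sets $Y_{ti}=(Z_{ti}-\pi_0)/s$.
>
> **For each symbol $i$:**
> 1. Let $\hat p_i$ be the average of $Y_{1i},\dots,Y_{mi}$, clipped to $[0,1]$. Set $R_i=3000\,r(\hat p_i)$ and $I_i=[\hat p_i-R_i,\hat p_i+R_i]\cap[0,2]$.
> 2. Let $\sum_{j\le K}a_jx^j$ be the best uniform approximation of degree $K$ to $f$ on $I_i$.
> 3. Let $T_i=\sum_ja_jW_j$, where $W_j$ is the average of $\prod_{t\in S}Y_{ti}$ over the $j$-element sets $S\subseteq\{m+1,\dots,2m\}$.
> 4. Let $\hat f_i$ be $T_i$ clipped to the interval $f(\hat p_i)\pm k\,\omega(R_i)$.
>
> **Return** $\sum_i\hat f_i$.

Changing an input affects the laws of two bits. The likelihood ratio is at most $\frac{1/2}{\pi_0}\cdot\frac{1-\pi_0}{1/2}=e^\varepsilon$, so the algorithm is $\varepsilon$-LDP. Its error is analyzed in Appendix D.

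### 2.2 Comparison to Prior Results

The table lists bounds on the number of users for entropy estimation when $\varepsilon\le1$.

| Protocols | Prior lower bound | Prior upper bound | Corollary 3 |
|---|---|---|---|
| Non-interactive, no shared randomness | $k^{3/2}/(\alpha\varepsilon^2)$ | $\tilde O(k^2/(\alpha\varepsilon)^2)$ | $\Theta(k^2/((\alpha\varepsilon)^2L^3))$ |
| Interactive | $k/(\alpha\varepsilon^2)$ (sequential) | $\tilde O(k^2/(\alpha\varepsilon)^2)$ | $\Theta(k^2/((\alpha\varepsilon)^2L^3))$ |

For $\varepsilon\le1$, Theorem 2 also gives squared error $\Theta(k^2/(n\varepsilon^2L^3)^\gamma)$ for power sums. This closes the gap in [BI21] for $\gamma<1$.

## 3 Approximate Privacy and Distinct Elements

The proofs for this section are in Appendix E.

**Lemma 4.** Let $\eta=\min\{\varepsilon,1\}$. For every fully interactive $(\varepsilon,\delta)$-LDP protocol, there is an $(\varepsilon+2\eta)$-LDP protocol whose transcript on every input is within total variation distance $13e^\varepsilon n^2k^3\delta/\eta^2$ of the original.

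Replacing $\varepsilon$ by $\varepsilon+2\eta$ changes $\rho$ by a constant factor. Our lower bounds are proved for success probability $0.6$ and do not use $\varepsilon\le\ln k$. They therefore hold whenever $\delta\le\eta^2/(1300e^\varepsilon n^2k^3)$.

**Corollary 5 (Support size).** Suppose every nonzero $p_i$ is at least $1/k$. Let $\alpha>0$ be a sufficiently small constant, let $k$ be large, and let $\varepsilon\le\ln k$. Estimating the support size to within $\alpha k$ under $\varepsilon$-LDP takes $\Theta_\alpha(k^2/(\rho L^3)+k/L)$ users, with or without interaction.

**Corollary 6 (Distinct elements).** There are constants $c,C>0$ such that the following holds for large $n$. Let $\varepsilon\le\ln n-3\ln\ln n-C$ and $\delta\le n^{-6}$. Every fully interactive $(\varepsilon,\delta)$-LDP protocol for counting distinct inputs has, on some input in $[n]^n$, error greater than $cn$ with probability more than $1/3$.

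## 4 Conclusion

Under local privacy with $\varepsilon\le1$, estimating entropy takes nearly quadratically many users in the alphabet size, however the users interact. One round attains the optimal rate. We have not treated exponentially small $\alpha$, power sums of order above one, or values of $\delta$ close to $1/n$. Our protocol sends $k$ bits per user, and we leave open how far this can be reduced.

## A Tools for Lower Bounds

Messages may lie in any standard Borel space. Let $\bar Q(\cdot\mid h)=\frac1k\sum_aQ(\cdot\mid h,a)$, and let $\nu$ be the law of the transcript when every message is drawn from $\bar Q$. For a history $h$, let $g_t(h,a)$ be the product, over the messages of user $t$ in $h$, of the density of $Q$ with input $a$ relative to $\bar Q$. On input $x$, histories have density $\prod_tg_t(h,x_t)$ relative to $\nu$.

For a full transcript, view $g_t$ as a vector in $\mathbb R^k$. Expanding the product shows that for every $v\in\mathbb R^k$, including vectors with negative entries,

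$$\int\prod_{t=1}^n\langle v,g_t\rangle\,d\nu=\sum_{x\in[k]^n}\prod_tv_{x_t}=\Big(\sum_av_a\Big)^n.\tag{1}$$

In this appendix the protocol is $\varepsilon$-LDP. Discard a $\nu$-null set and the transcripts whose density vanishes on every input. Comparing neighboring inputs then gives $0<g_t(a)\le e^\varepsilon g_t(b)$ for all $t,a,b$. We write $\mathbf e_a$ for the point mass at $a$.

**Lemma A.1 (Complex perturbations).** Let $q$ be a distribution on $[k]$, let $a\ne b$, and define $M_z=\prod_t\langle q+z(\mathbf e_a-\mathbf e_b),g_t\rangle$, where the pairing is bilinear. For every $z\in\mathbb C$,

$$\int|M_z|\,d\nu\le\min\{(1+\rho|z|^2)^n,\ (1+2|z|)^n\}.$$

*Proof.* Fix a transcript and a user. Put $A=\langle q,g_t\rangle$ and $B=g_t(a)-g_t(b)$. Since $A\ge\min_cg_t(c)$, privacy gives

$$|B|\le(e^\varepsilon-1)A\qquad\text{and}\qquad|B|\le(1-e^{-\varepsilon})(g_t(a)+g_t(b)).$$

Multiplying these, $B^2/A\le\rho\,(g_t(a)+g_t(b))$. By the AM–GM inequality,

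$$|A+zB|\le\frac{|A+zB|^2+A^2}{2A}=A+(\operatorname{Re}z)B+\frac{|z|^2B^2}{2A}\le\langle v,g_t\rangle,$$

where

$$v=q+(\operatorname{Re}z)(\mathbf e_a-\mathbf e_b)+\tfrac12\rho|z|^2(\mathbf e_a+\mathbf e_b).$$

The vector $v$ depends on neither the user nor the transcript, and its entries sum to $1+\rho|z|^2$. Multiply over users and apply (1). The second bound follows in the same way with $v=q+|z|(\mathbf e_a+\mathbf e_b)$. ∎

From now on, let $D=\lceil6L\rceil$.

**Lemma A.2 (One symbol).** Let $\theta,\theta'$ be random variables in $[0,w/4]$ with the same first $D$ moments. Suppose that $q+\theta(\mathbf e_a-\mathbf e_b)$ and $q+\theta'(\mathbf e_a-\mathbf e_b)$ are always distributions. Then the transcript laws under these two priors on $p$ are within total variation distance $k^{-2}$.

*Proof.* Write $M_z=\sum_jm_jz^j$. The two laws have densities $\mathbb E M_\theta$ and $\mathbb E M_{\theta'}$. Since $w/2\le\max\{\sqrt{L/(n\rho)},L/n\}$, Lemma A.1 gives $\int|M_z|\,d\nu\le k^2$ on the circle $|z|=w/2$. Cauchy's formula and Fubini's theorem give $\int|m_j|\,d\nu\le k^2(2/w)^j$. The terms with $j\le D$ cancel, so

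$$\int|\mathbb E M_\theta-\mathbb E M_{\theta'}|\,d\nu\le\sum_{j>D}(w/4)^j\,k^2(2/w)^j=k^22^{-D}\le k^{-2}.\qquad∎$$

**Theorem A.3.** Let $k$ be large. Let $f:[0,1]\to\mathbb R$ have $f(0)=0$ and modulus $\omega$. Let $U,V$ take values in a closed interval $J\subseteq[0,k^{-1/2}]$ of length $|J|\le w/4$. Suppose they have the same first $D$ moments and $\mathbb EU\le2/k$. If an $\varepsilon$-LDP protocol estimates $F(p)=\sum_if(p_i)$ to within $\alpha$ with probability at least $0.6$ for every $p$, then

$$\alpha\ge\frac k{20}\,|\mathbb Ef(U)-\mathbb Ef(V)|-20\sqrt k\,\omega(|J|).$$

*Proof.* Let $d=\lfloor k/8\rfloor$. For $u\in J^d$ with $\sum_iu_i\le3/4$, define

$$p(u)=\Big(u_1,\dots,u_d,0,\dots,0,1-\sum_iu_i\Big).$$

For other $u$, let $p(u)=\mathbf e_k$. The two priors draw the $u_i$ independently from the law of $U$ and from the law of $V$, respectively. A sum of at most $d$ independent copies of $U$ or $V$ has mean at most $1/4$. By the Chernoff bound, it exceeds $1/2$ with probability at most $e^{-\sqrt k/12}$.

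*The transcripts are close.* Replace $U$ by $V$ one coordinate at a time. At coordinate $i$, condition on the others. If their sum is at most $1/2$, apply Lemma A.2 with $a=i$ and $b=k$. Take $q$ to be $p(u)$ at $u_i=\min J$, and take $\theta=U-\min J$ and $\theta'=V-\min J$. Summing over coordinates, the two transcript laws are within distance $d(k^{-2}+e^{-\sqrt k/12})\le1/k$.

*The functional separates the priors.* By Chebyshev's inequality, with probability at least $0.97$ under the first prior,

$$\sum_iu_i\le\frac12,\qquad\Big|\sum_iu_i-d\,\mathbb EU\Big|\le10\sqrt k\,|J|,\qquad\Big|\sum_if(u_i)-d\,\mathbb Ef(U)\Big|\le10\sqrt k\,\omega(|J|).$$

On this event, $F(p(u))$ is within $20\sqrt k\,\omega(|J|)$ of $c_U=d\,\mathbb Ef(U)+f(1-d\,\mathbb EU)$. The same holds for $V$. Because the means agree, $|c_U-c_V|=d\,|\mathbb Ef(U)-\mathbb Ef(V)|$.

If the claimed bound failed, choosing whichever of $c_U,c_V$ is closer to the estimate would identify each prior with probability at least $0.57$. The transcript laws would then be at distance at least $0.14$, a contradiction. ∎

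## B Useful Lemmas for Polynomial Approximation

Let $E_N(g;I)$ be the least uniform error of a polynomial of degree at most $N$ approximating a continuous $g$ on $I$. We use the following classical facts. See [WY16] for (P1), [DL93] for (P2)–(P4), and [DT87, Theorem 7.2.1] for (P5).

- **(P1)** There are random variables $X,X'$ in $I$ with the same first $N$ moments and $\mathbb Eg(X)-\mathbb Eg(X')=2E_N(g;I)$.
- **(P2)** If $P$ has degree at most $N$ and $|P|\le M$ on $[a,b]$, then $|P'(x)|\le NM/\sqrt{(x-a)(b-x)}$ on $(a,b)$.
- **(P3)** If $P$ has degree at most $N$ and $|P|\le M$ on $[-1,1]$, then $|P(z)|\le M(|z|+\sqrt{|z|^2+1})^N$ for $z\in\mathbb C$.
- **(P4)** $E_N(|x|;[-1,1])=\Omega(1/N)$.
- **(P5)** For $N\ge3$, $E_N(g;[a,b])=O(\sup|g(x+y)-2g(x)+g(x-y)|)$. The supremum is over $x\pm y\in[a,b]$ with $0\le y\le\sqrt{(x-a)(b-x)}/N$.

**Lemma B.1 (Priors with mean one).** Let $\Lambda\ge8$, $0<h\le1$ and $x_0\in[3/2,2]$. Let $\phi$ be continuous on $[1,\Lambda]$, with $\phi(0)=0$. Put $g(x)=\phi(x)/x$ and $G(x)=g(x+h)-g(x)$. Suppose that $|G|\le B$ on $[1,\Lambda-h]$, and that

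$$b:=|G(x_0+h)-G(x_0)|>0,\qquad 6BhD\le b\sqrt\Lambda.$$

Then there are random variables $X,X'$ in $\{0\}\cup[1,\Lambda]$ with mean one, the same first $D$ moments, and $|\mathbb E\phi(X)-\mathbb E\phi(X')|\ge b/4$.

*Proof.* Suppose a polynomial $P$ of degree at most $D$ approximates $g$ on $[1,\Lambda]$ with error less than $b/8$. Since $b\le2B$, the polynomial $P(x+h)-P(x)$ is bounded by $3B/2$ on $[1,\Lambda-h]$. On $[x_0,x_0+h]$ we have $(x-1)(\Lambda-h-x)\ge\Lambda/4$, so (P2) bounds its derivative there by $3BD/\sqrt\Lambda$. Hence

$$b<b/2+3BhD/\sqrt\Lambda\le b,$$

a contradiction. Thus $E_D(g;[1,\Lambda])\ge b/8$.

By (P1), there are $X_0,X_0'$ in $[1,\Lambda]$ with the same first $D$ moments and $\mathbb Eg(X_0)-\mathbb Eg(X_0')\ge b/4$. Let $X$ equal $X_0$ with conditional probability $1/X_0$, and zero otherwise. Define $X'$ likewise. Then $\mathbb EX^j=\mathbb EX_0^{j-1}$ for $j\ge1$, and $\mathbb E\phi(X)=\mathbb Eg(X_0)$. ∎

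When $|g(x+1)-g(x)|\le1$, we may use the *default parameters*

$$h=B=1,\qquad x_0=2,\qquad b=|g(4)-2g(3)+g(2)|,\qquad\Lambda=(6D/b)^2.$$

If $b$ is bounded below by a positive constant, then $L^2\le\Lambda=O(L^2)$.

## C Deferred Proofs for Lower Bounds

On $[0,2]$, the functions $x^\gamma$ and $\min\{x,1/k\}$ have moduli $\omega(y)=y^\gamma$ and $\omega(y)=y$. Since $|1+\ln x|\le\ln(12/x)$ on $(0,2]$, the function $-x\ln x$ has modulus $\omega(y)=\int_0^{\min\{y,2\}}\ln(12/x)\,dx$. Under the assumption of Theorem 2, this modulus satisfies $\omega(w)=O(k^{1/3}w)$.

**Entropy and power sums.** Apply Lemma B.1 with the default parameters to $\phi(x)=x\ln x$ or $\phi(x)=x^\gamma$. The corresponding $g$ is strictly concave or strictly convex, so $b$ is a positive constant.

Put $u=w/(4\Lambda)$, $U=uX$, $V=uX'$ and $J=[0,w/4]$. Since $kw\le L^2$, we have $\mathbb EU=u\le1/k$ and $J\subseteq[0,k^{-1/2}]$.

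For entropy, $f(uX)=-uX\ln X-uX\ln u$, and the last term has the same mean under both priors. The means of $f$ therefore differ by at least $ub/4$. For power sums they differ by at least $u^\gamma b/4$. Theorem A.3 gives

$$\mathrm{err}(H)\ge\Omega(kw/L^2)-O(k^{5/6}w),\qquad\mathrm{err}(F_\gamma)\ge\Omega(k(w/L^2)^\gamma)-O(\sqrt k\,w^\gamma).$$

The subtracted terms are negligible for large $k$.

**Distance to uniformity.** Let $f(x)=\min\{x,1/k\}$.

If $kw<16$, take $J=[1/k-w/32,\ 1/k+w/32]\subseteq[0,2/k]$. By (P1) and (P4), there are $U,V$ in $J$ with the same first $D$ moments and $|\mathbb Ef(U)-\mathbb Ef(V)|=\Omega(w/L)$.

If $kw\ge16$, apply Lemma B.1 to $\phi(x)=\min\{x,2\}$ with

$$\Lambda=kw/2,\qquad h=\sqrt\Lambda/(9D)\le1/2,\qquad x_0=2-h.$$

Here $g(x)=\min\{1,2/x\}$. We may take $B=h/2$, and $b=h/(2+h)\ge h/3$, so the hypothesis holds. Put $U=X/(2k)$ and $V=X'/(2k)$. These lie in $[0,w/4]$, have mean $1/(2k)$, and satisfy $|\mathbb Ef(U)-\mathbb Ef(V)|\ge h/(24k)$.

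In both cases, Theorem A.3 gives

$$\mathrm{err}(\mathrm{Dist})\ge\Omega(\min\{kw,\sqrt{kw}\}/L)-O(\sqrt k\,w).$$

Since $kw\le L^2$, the first term is $\Omega(kw/L^2)$ and dominates. ∎

## D Deferred Proofs for Upper Bounds

Assume that $k$ is large, $\varepsilon\le\ln k$ and $kw\le L^2$. Then $\rho\le k$, $n\ge k/L\ge L$ and $3\le K\le m$. Also $R_i\le3000(\sqrt w+w)\le1$, so $R_i\le|I_i|\le2R_i$.

**Lemma D.1 (Dependence between symbols).** If each $\Phi_i$ is a function of $(Z_{ti})_{t\le n}$, then $\operatorname{Var}(\sum_i\Phi_i)\le2\sum_i\operatorname{Var}(\Phi_i)$.

*Proof.* Let $\mu_i=\pi_0+sp_i\le1/2$ and $\chi_{ti}=(Z_{ti}-\mu_i)/\sqrt{\mu_i(1-\mu_i)}$. For $i\ne j$ we have $\operatorname{Cov}(Z_{ti},Z_{tj})=-s^2p_ip_j$. The correlation matrix of one message is therefore

$$\Gamma=I+\operatorname{diag}(\beta_i^2)-\beta\beta^\top,\qquad\beta_i=\frac{sp_i}{\sqrt{\mu_i(1-\mu_i)}}.$$

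As $\beta_i^2\le2sp_i\le1$, we have $\Gamma\preceq2I$. By the Schur product theorem, the entrywise powers satisfy $\Gamma^{\circ\ell}\preceq2I\circ\Gamma^{\circ(\ell-1)}=2I$ for $\ell\ge1$.

Expand $\Phi_i=\sum_{S\subseteq[n]}c_{Si}\prod_{t\in S}\chi_{ti}$. Independence of the users gives

$$\operatorname{Var}\Big(\sum_i\Phi_i\Big)=\sum_{S\ne\emptyset}c_S^\top\Gamma^{\circ|S|}c_S\le2\sum_{S\ne\emptyset}\|c_S\|^2=2\sum_i\operatorname{Var}(\Phi_i).\qquad∎$$

**Theorem D.2.** Let $\psi\ge0$ be concave and nondecreasing, with $E_K(f;I)\le\psi(|I|)$ for all intervals $I\subseteq[0,2]$. Algorithm 1 has root mean squared error $O(k\psi(w)+k^{0.6}\omega(w))$.

*Proof.* Fix a symbol and drop its index, so that $p$ is a number. Write $r=r(p)$.

*Step 1: The window.* Each $Y_t$ has mean $p$. Its variance satisfies

$$\sigma^2\le\frac{\pi_0(1-\pi_0)}{s^2}+2p=\frac4\rho+2p,$$

and $|Y_t-p|\le1/s=2\sqrt{1+4/\rho}$. Hence $\sigma^2L/n\le4r^2$ and $L/(sn)\le4w$. Put $\xi=|\hat p-p|/r$. Bernstein's tail inequality, with $m\ge n/3$, gives

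$$\Pr[\xi>13\lambda]\le2k^{-\lambda}\qquad(\lambda\ge1).\tag{2}$$

Since $L/n\le w$, we have $|r(\hat p)-r|\le\sqrt{w\xi r}$. This is at most $\sqrt\xi\,r$, and it is also at most $r/2+\xi r(\hat p)/2$. Therefore

$$r(\hat p)\le(1+\sqrt\xi)\,r,\qquad r\le(2+\xi)\,r(\hat p).\tag{3}$$

Call $\{\xi\le52\}$ the good event. On it, $|\hat p-p|\le52\cdot54\,r(\hat p)\le R$. Thus $p\in I$ and $r\le R=O(r)$.

*Step 2: The polynomial.* Condition on the first $m$ messages, and suppose the good event holds. Let $P$ be the chosen polynomial. The constant $f(\hat p)$ approximates $f$ on $I$ to within $\omega(R)$, so $|P-f(\hat p)|\le2\omega(R)$ on $I$.

Write $P(x)-f(\hat p)=\sum_jb_j(x-p)^j$. Define $\tilde W_j$ like $W_j$, with $Y_t-p$ in place of $Y_t$. Expanding the products gives $T-f(\hat p)=\sum_jb_j\tilde W_j$. In particular, $\mathbb ET=P(p)$. The $\tilde W_j$ are orthogonal, and

$$\mathbb E\tilde W_j^2=\sigma^{2j}\Big/\binom mj\le(\sigma^2K/m)^j\le r^{2j}\le|I|^{2j}.$$

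When $I$ is rescaled to $[-1,1]$, the circle of radius $|I|$ about $p$ lies in $\{|z|\le3\}$. Parseval's identity on this circle and (P3) give

$$\mathbb E(T-f(\hat p))^2\le\sum_jb_j^2|I|^{2j}\le4\cdot49^K\omega(R)^2\le4k^{0.2}\omega(R)^2.$$

Clipping at distance $k\omega(R)$ therefore changes the mean by at most $4k^{-0.8}\omega(R)$. So on the good event, the conditional bias of $\hat f$ is $O(\psi(r)+k^{-0.8}\omega(r))$. Its conditional mean squared error is $O(k^{0.2}\omega(r)^2)$.

*Step 3: The remaining outcomes.* By clipping and (3), we always have $|\hat f-f(p)|=O(k(1+\xi)\omega(r))$. By (2), $\mathbb E[(1+\xi)^2\mathbf 1\{\xi>52\}]=O(k^{-4})$. Both conclusions of Step 2 thus hold unconditionally.

*Step 4: Summing over symbols.* Since $\rho\le k$, we have $L/n\le kw^2$. Hence $\sum_ir(p_i)^2\le4kw^2$ and $\sum_ir(p_i)\le2kw$. For $r\ge w$, concavity gives $\psi(r)\le\psi(w)r/w$ and $\omega(r)\le\omega(w)r/w$. The total bias is therefore $O(k\psi(w)+k^{0.2}\omega(w))$. By Lemma D.1, the variance is $O(k^{1.2}\omega(w)^2)$. ∎

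**Proof of the upper bounds in Theorem 2.** Apply (P5) on an interval of length $\ell$ in $[0,2]$. The admissible pairs satisfy $y\le x$, $y\le\ell/K$ and $y^2\le x\ell/K^2$. We may assume $x>0$. Write $\tau=y/x\le1$, so that $x\tau^2\le\ell/K^2$. We bound the absolute second difference for each function.

- For $-x\ln x$, it is $x[(1+\tau)\ln(1+\tau)+(1-\tau)\ln(1-\tau)]\le2x\tau^2$. We may take $\psi(\ell)=O(\ell/L^2)$.
- For $x^\gamma$, the AM–GM inequality gives $(1+\tau)^\gamma+(1-\tau)^\gamma\ge2(1-\tau^2)$. The difference is at most $2x^\gamma\tau^2\le2(x\tau^2)^\gamma$. We may take $\psi(\ell)=O((\ell/L^2)^\gamma)$.
- For $\min\{x,1/k\}$, it is at most $y$, and it vanishes unless $x\le1/k+y$. In that case $y^2\le(1/k+y)\ell/K^2$, so $y\le\sqrt{\ell/k}/K+\ell/K^2$. We may take $\psi(\ell)=O(\min\{\ell/L,\ \sqrt{\ell/k}/L+\ell/L^2\})$.

In each case $k\psi(w)$ has the claimed order; the third uses $kw\le L^2$. With the moduli of Appendix C, the term $k^{0.6}\omega(w)$ is $O(k^{14/15}w)$, $k^{0.6}w^\gamma$ and $k^{0.6}w$ respectively. Each is of lower order. Theorem D.2 and Markov's inequality finish the proof. ∎

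**Proof of Corollary 3.** For $0<\theta\le1$, the least $n$ with $w\le\theta$ is $\Theta(L/(\rho\theta^2)+L/\theta)$, and at this $n$ we have $w\ge\theta/2$. Apply Theorem 2 with $\theta=c\alpha L^2/k$ and with $\theta=C\alpha L^2/k$, for a small constant $c$ and a large constant $C$. The range of $\alpha$ ensures its hypotheses. The error is below $\alpha$ in the first case and above $\alpha$ in the second. Finally, $\mathrm{err}(H)$ is nonincreasing in $n$. ∎

## E Deferred Proofs for Approximate Privacy and Distinct Elements

**Proof of Lemma 4.** Call a history *safe* if each of its prefixes $h$, including itself, satisfies $g_t(h,a)\le e^{\varepsilon+\eta}g_t(h,b)$ for all $t,a,b$. Write $x^{t\to a}$ for the input $x$ with entry $t$ replaced by $a$.

*Unsafe transcripts are rare.* Classify an unsafe transcript by its first unsafe prefix $h$. Record the last speaker $t$, a maximizer $a$ of $g_t(h,\cdot)$, and a minimizer $b$. Let $E$ be one of these at most $nk^2$ classes. Comparing densities at the prefix $h$ gives $P_x(E)\le P_{x^{t\to a}}(E)$. Together with privacy, it also gives

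$$P_{x^{t\to a}}(E)\le e^\varepsilon P_{x^{t\to b}}(E)+\delta\le e^{-\eta}P_{x^{t\to a}}(E)+\delta.$$

Thus $P_x(E)\le2\delta/\eta$. On every input, the transcript is unsafe with probability at most $\zeta=2nk^2\delta/\eta$.

*The new protocol.* Suppose user $t$ is about to speak at a safe history $h$. Let $\kappa(h,a)$ be the probability that the next history is unsafe when $x_t=a$. Let $S_t(h,a)$ be the sum of $\kappa(h',a)$ over the prefixes $h'$ of $h$, including $h$, at which $t$ is about to speak.

If $S_t(h,a)>\eta/2$ for some $a$, the new protocol aborts. This decision uses only the public history. Otherwise, the user samples the original message conditioned on the next history being safe.

The conditioning multiplies each $g_t(\cdot,a)$ by a total factor between $1$ and $(1-\eta/2)^{-1}\le e^\eta$. All histories are now safe, so the new protocol is $(\varepsilon+2\eta)$-LDP.

*Coupling.* The two runs can be made to agree unless the original becomes unsafe or reaches a safe history with some $S_t(h,a)>\eta/2$. Under $x^{t\to a}$, the expected sum of $\kappa(h,a)$ over the safe histories at which $t$ speaks equals the probability that $t$ first breaks safety. This is at most $\zeta$.

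By Markov's inequality, the threshold for $(t,a)$ is crossed with probability at most $2\zeta/\eta$ under $x^{t\to a}$. The crossing occurs at a safe history, so its probability under $x$ is at most $e^{\varepsilon+\eta}$ times as large. The total variation distance is therefore at most

$$\zeta+2nke^{\varepsilon+\eta}\zeta/\eta\le13e^\varepsilon n^2k^3\delta/\eta^2.\qquad∎$$

**Proof of Corollary 5.** Under the promise, the support size equals $\sum_i\min\{kp_i,1\}=k(1-\mathrm{Dist}(p))$. Theorem 2 gives the upper bound.

For the lower bound, apply Lemma B.1 with the default parameters to $\phi=1$ on $[1,\Lambda]$. Here $g(x)=1/x$ and $b=1/12$. Take $U=X/k$, $V=X'/k$ and $J=[0,\Lambda/k]$. Every distribution used in the proof of Theorem A.3 then satisfies the promise.

If $n$ is at most a small constant times $k^2/(\rho L^3)+k/L$, then $\Lambda/k\le w/4$. Theorem A.3, with $f(x)=\omega(x)=\min\{kx,1\}$, gives error at least $k/960-20\sqrt k$. ∎

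**Proof of Corollary 6.** Set $k=n$. We may assume that $\varepsilon$ equals its stated upper limit. By Lemma 4, we can pass to an $(\varepsilon+2)$-LDP protocol and lose at most $0.01$ in success probability. Define $\rho$ and $w$ for this protocol.

On i.i.d. inputs, the number of distinct values has mean $\sum_if(p_i)$, where $f(x)=1-(1-x)^n$. Its variance is at most $n/2$, by the Efron–Stein inequality. A protocol with error $\alpha$ and success probability $2/3$ on every input thus estimates this mean to within $\alpha+10\sqrt n$, with probability at least $0.6$.

Apply Lemma B.1 with the default parameters to $\phi(x)=f(x/n)$. The function $g$ takes values in $[0,1]$ on $[1,n]$, and it converges pointwise to $(1-e^{-x})/x$. Hence $b\ge0.04$ for large $n$, and $\Lambda=O(L^2)$.

Take $U=X/n$, $V=X'/n$ and $J=[0,\Lambda/n]$. Since $\rho\le e^{2-C}n/L^3$, a large enough $C$ ensures $\Lambda/n\le w/4$. Theorem A.3, with $\omega(x)=\min\{nx,1\}$, gives

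$$\alpha+10\sqrt n\ge n/2000-20\sqrt n.$$

Hence $\alpha=\Omega(n)$. ∎
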